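# The Welfare Gap of Closed-Loop Storage Competition: Unique Equilibria and Unbounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the efficiency guarantees for competing batteries survive when operators can react to each other's past dispatch. Under linear prices, Jiang, Nie and Skoulakis bound the Price of Anarchy of $n$ identical batteries by $(n+1)^2/(n(n+2))$ for every convex constraint set. Their policies respond to demand only. We show that no constant bound holds once policies also respond to rivals.

For every $n\ge2$, every $\varepsilon>0$ and all large $T$, we construct a market with a linear price, deterministic demand, $2T+2$ time slots and a specially designed convex constraint set. Its subgame-perfect equilibrium is unique and achieves at most a $T^{-c}$ fraction of the optimal welfare gain, where $c=c(n,\varepsilon)>0$. In the same market, the open-loop equilibrium and a single owner of all batteries each achieve at least a $1-\varepsilon$ fraction.

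The construction passes through $T$-round games in which a convex quadratic wear cost replaces the constraint. For these games we also prove an upper bound of $1+T/(2n)$, so for fixed $n$ their worst-case loss is polynomial in the horizon.

## 1 Introduction

A large battery moves the prices at which it trades, and its owner profits by withholding some of its flexibility. The usual remedy is competition. Competing operators, however, meet in the same market many times and see the outcome of each interval before acting in the next. Each can anticipate how its dispatch will change the later dispatch of the others.

Anunrojwong et al. [1] proved that the Price of Anarchy (PoA) of $n$ batteries under linear supply is at most $1+1/(n(n+2))$. Jiang, Nie and Skoulakis [10] showed that for identical batteries this bound holds in continuous time, for every demand process and every convex set of operational constraints, and that the equilibrium is unique. In both papers a policy depends on the history of demand but not on the actions of rivals. In the language of dynamic games, these equilibria are *open-loop*.

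It is natural to try to extend the guarantee to *closed-loop* play, in which batteries observe past dispatch. Threats can sustain bad outcomes in dynamic games with many equilibria. One might still hope for a guarantee for the best equilibrium, for games whose equilibrium is unique, or for markets where even a monopolist is almost efficient.

We rule out all three possibilities, for general convex constraints, with one construction. In our markets, backward induction selects a single equilibrium, and that equilibrium loses almost the whole value of storage. Hiding the batteries' actions from each other, or merging the batteries, recovers almost all of it.

### 1.1 Our Contribution

Our main result (Theorem 9) concerns the market model of [10] with a linear price, deterministic demand and $n\ge2$ identical batteries. For all large $T$, we give an instance with $2T+2$ slots whose unique closed-loop equilibrium has PoA at least $T^c$. Open-loop competition and monopoly each lose at most an $\varepsilon$ fraction of the optimum in that instance. The exponent $c>0$ depends on $n$ and $\varepsilon$. The constraint set is built for the purpose, and we make no claim about power and energy limits alone.

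The core of the proof is the same lower bound for *wear games*, in which trades are unconstrained but carry a convex quadratic cost (Theorem 4). It holds even when price impact is an arbitrarily small fixed fraction of that cost. We first choose how rivals should react to a deviation, and then solve for a game in which this reaction is the equilibrium one.

For every wear game with $T$ rounds, we prove that the closed-loop PoA is at most $1+T/(2n)$ (Theorem 1). In this class a large loss requires a long horizon, and competition restores efficiency when $n/T\to\infty$.

### 1.2 Other Related Works

**Feedback in storage and trading.** Hu, Ludkovski and Zhang [9] characterize feedback equilibria of a linear-quadratic battery game by Riccati equations. Micheli, Muhle-Karbe and Neuman [13] study traders with small price impact and find the closed-loop equilibrium close to the open-loop one for plausible parameters. Each player in these models controls one state variable. Our wear cost may couple all rounds.

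**The effect of information.** Başar and Zhu [2] compare the two equilibrium notions through a *price of information*. They bound it by constants for scalar linear-quadratic games with many players. Fudenberg and Levine [8] give conditions under which the two notions nearly agree when players are small. Theorem 4 shows that small price impact does not give such agreement uniformly in the horizon.

**Dynamic oligopoly.** Feedback can make competition tougher or softer [7, 11], and can give a dynamic basis for conjectured reactions of rivals [6]. The finite-horizon folk theorem of Benoît and Krishna [3] relies on multiple equilibria of the stage game, whereas each of our subgames has exactly one equilibrium. Correa et al. [5] obtain unbounded inefficiency of subgame-perfect play in a different setting, routing games whose players move one after another.

**Techniques.** Lemma 6 uses the classical device of steering a non-integrable system with small loops, as in Chow's theorem [4]. Lemma 8 is a quantitative form of standard facts about slowly varying Toeplitz matrices, which go back to Kac, Murdock and Szegő [12]. We prove both lemmas in full.

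## 2 Model and Notations

### 2.1 Market Model

We use the model of [10] with the price $P(z)=z$. The cycle $[0,1]$ is divided into finitely many equal slots. The demand $D$ is deterministic and constant on each slot.

Each of $n\ge2$ batteries chooses a discharge schedule $B_i$ from a common compact convex set $\Omega$ that contains $0$. Schedules in $\Omega$ are constant on slots and have integral zero. With $S=\sum_iB_i$, the revenues and the welfare gain are

$$\mathrm{REV}_i=\int_0^1B_i\,(D-S)\,dt,\qquad \mathrm{WEL}=\int_0^1\Big(DS-\tfrac12S^2\Big)dt .$$

In our instances, $D-S\in[0,1]$ for every profile in $\Omega^n$. The net-demand constraint of [10] therefore holds automatically.

### 2.2 Operating Regimes and Efficiency Metrics

We compare four regimes.

- **Centralized.** A planner maximizes $\mathrm{WEL}$ over $\Omega^n$. The maximum is $\mathrm{OPT}$.
- **Merged.** One owner maximizes $\sum_i\mathrm{REV}_i$ over $\Omega^n$.
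- **Open loop.** The batteries play a Nash equilibrium in schedules. This is the solution concept of [10].
- **Closed loop.** In each slot, the batteries choose their rates simultaneously, knowing all earlier rates. A rate is allowed if the battery's schedule can still be completed to an element of $\Omega$. They play a subgame-perfect equilibrium.

We write $PoA_{\mathrm{CL}}$ for $\mathrm{OPT}$ divided by the closed-loop welfare. The closed-loop equilibrium is unique in all games below, so this ratio is also the price of stability.

### 2.3 Wear Games

For a symmetric matrix $X$, write $X[x]=x^\top Xx$. Throughout, $k=n-1$.

**Definition 1.** A *wear game* is given by $a\in\mathbb R^T$ and symmetric $T\times T$ matrices $Q\succ0$ and $C\succeq0$. In round $t=1,\dots,T$, battery $i$ chooses a trade $x_{i,t}\in\mathbb R$. With $s=\sum_ix_i$, the payoffs and welfare are

$$U_i=\langle a-Qs,x_i\rangle-\tfrac12C[x_i],\qquad W=\langle a,s\rangle-\tfrac12Q[s]-\tfrac12\sum_iC[x_i].$$

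A round represents one charge–discharge cycle. The vector $a$ lists the price spreads, $Q$ is the price impact, and $C$ is the cost of wear. The four regimes are defined as above, with pure strategies. We write $x_{-i}=s-x_i$ for the total trade of the rivals of $i$.

## 3 An Upper Bound for Wear Games

We begin with a guarantee that depends only on the horizon and the number of batteries.

**Theorem 1.** *Every wear game with $a\ne0$ satisfies $PoA_{\mathrm{CL}}\le1+T/(2n)$.*

The proof rests on the fact that an idle battery earns zero whatever its rivals do. The same fact makes backward induction well posed, as Appendix A shows.

**Lemma 2.** *Every subgame of a wear game has exactly one subgame-perfect equilibrium. The action of battery $i$ in round $t$ is a linear function of $(a,x_{i,<t},s_{<t})$, the same for all $i$. A battery that deviates by $e$ in round $t$ only loses $\alpha_te^2/2$, where $\alpha_t>0$ does not depend on $a$ or on the history.*

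Suppose battery $i$ follows a fixed schedule $x$ while its rivals use their equilibrium strategies. Then $x_{-i}=x^0+Rx$, where $x^0$ is linear in $a$, and $R$ is strictly lower triangular and independent of $a$. We call $R$ the *reaction matrix*. Define

$$E=Q(I+R),\qquad A=C+nQ,\qquad H=C+E+E^\top,\qquad M=H+nQ=A+E+E^\top .$$

When $a=0$, the equilibrium payoff is zero and the payoff of $x$ is $-H[x]/2$. Switching from the equilibrium strategy to $x$ one round at a time gives

$$H[x]=\sum_t\alpha_t\,(x_t-\hat x_t)^2, \tag{1}$$

where $\hat x_t$ is the equilibrium action of $i$ after it has played $x_{<t}$. In particular, $H\succ0$.

**Lemma 3.** *Let $b$ be the common equilibrium schedule. Then $a=(A+E^\top)b$, and every $b\in\mathbb R^T$ arises from some $a$. For $a\neq0$,*

$$PoA_{\mathrm{CL}}=A^{-1}[a]\,/\,M[b].$$

*Proof.* The schedule $b$ maximizes $\langle a-Q(x+x^0+Rx),x\rangle-\frac12C[x]$, and the aggregate at $x=b$ is $nb$. The first-order condition is $a=(A+E^\top)b$. The linear map $a\mapsto b$ is thus injective, hence bijective.

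Averaging the batteries' schedules does not lower $W$, so the planner may use a common schedule $x$. Its welfare is $n\langle a,x\rangle-\frac n2A[x]$. The maximum of this expression is $\frac n2A^{-1}[a]$, and its value at $b$ is $\frac n2M[b]$. ∎

*Proof of Theorem 1.* We first bound $R$ using the game with $a=0$. Let $v_t$ be the schedule of a battery that is idle before round $t$, trades $\alpha_t^{-1/2}$ in round $t$, and then returns to equilibrium play. By (1), the vectors $v_1,\dots,v_T$ form an $H$-orthonormal basis, and each gives payoff $-1/2$.

Against $v_t$, the rivals are idle through round $t$ and could remain so. Each therefore earns at least zero. The sum of all payoffs is at most $-Q[s]$, where $s=(I+R)v_t$. Hence $Q[(I+R)v_t]\le1/2$. Expanding any $x$ in this basis and applying Cauchy–Schwarz gives

$$Q[(I+R)x]\le\tfrac T2\,H[x].$$

Let $\tau=T/(2n)$. Since $nQ\preceq A$ and $H\preceq M$, for all $u$ and $x$ we have

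$$(u^\top Ex)^2\le Q[u]\,Q[(I+R)x]\le\tau A[u]\,M[x].$$

Equivalently, $EM^{-1}E^\top\preceq\tau A$. The matrix $X=A+E^\top=M-E$ therefore satisfies

$$XM^{-1}X^\top=A+EM^{-1}E^\top\preceq(1+\tau)A .$$

For the given $a=Xb$ and every $u$, this yields $\langle u,a\rangle^2\le(1+\tau)A[u]M[b]$. Take $u=A^{-1}a$ and apply Lemma 3. ∎

## 4 A Lower Bound for Wear Games

We now show that a polynomial dependence on the horizon cannot be avoided.

**Theorem 4.** *For every $n\ge2$ and $\mu\ge1$ there is $c>0$ such that, for all sufficiently large $T$, some $T$-round wear game with $Q=I$ and $C\succeq\mu I$ has $PoA_{\mathrm{CL}}\ge T^c$.*

In this section, constants may depend on $n$ and $\mu$.

### 4.1 From a Reaction Matrix to a Game

Define the polynomial

$$p(\rho)=(1+\rho)(k-\rho),$$

and let $\operatorname{low}(X)$ be the strictly lower triangular part of $X$. Given a strictly lower triangular matrix $R$ and a number $y_0$, set

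$$\begin{aligned}
\Pi&=p(R),\\
Y&=y_0I-\operatorname{low}(\Pi^\top R)-\operatorname{low}(\Pi^\top R)^\top,\\
Z&=\Pi^\top\Pi-Y(I+R)-(I+R)^\top Y .
\end{aligned}\tag{2}$$

**Lemma 5.** *Suppose $Y\succ0$ and $Z\succeq\mu Y$. For every real $v\ne0$, there is a wear game with $Q=I$ and $C\succeq\mu I$ such that*

$$PoA_{\mathrm{CL}}\ge\frac{|\Pi v|^2}{4\,(Z+nY)[v]} .$$

*Proof.* The matrix $\Pi$ is lower triangular with diagonal entries $k$, and it commutes with $R$. Put $Q=\Pi^{-\top}Y\Pi^{-1}$ and $C=\Pi^{-\top}Z\Pi^{-1}$. Then $Q\succ0$, $C\succeq\mu Q$, and

$$C+Q(I+R)+(I+R)^\top Q=I. \tag{3}$$

Moreover, $Q\Pi+R=\Pi^{-\top}(Y+\Pi^\top R)$ is upper triangular.

We claim that $R$ is the reaction matrix of this game. Take $a=0$. For any profile, define

$$w_i=\Pi^{-1}(x_{-i}-Rx_i),\qquad e_i=x_i-Rw_i .$$

The number $(Rw_i)_t$ depends only on rounds before $t$. So "play $(Rw_i)_t$ in round $t$" is a strategy, and $e_i$ records the deviations from it. We have $\Pi=kI+(k-1)R-R^2$ and $\sum_{j\ne i}x_{-j}=kx_i+(k-1)x_{-i}$. Hence

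$$\Pi\sum_{j\ne i}e_j=\Pi x_{-i}-R\big(kx_i+(k-1)x_{-i}-Rx_{-i}\big)=k(x_{-i}-Rx_i).$$

That is, $w_i=\frac1k\sum_{j\ne i}e_j$.

Fix any history of the rounds before $t$, and let the rivals of $i$ follow the strategy from round $t$ on. Then $w_i$ does not depend on the continuation of $i$, and its coordinates from $t$ on are zero. By (3) and $x_{-i}=Rx_i+\Pi w_i$,

$$U_i=-\tfrac12|x_i|^2-\langle Q\Pi w_i,x_i\rangle .$$

The best continuation is $x_{i,t'}=-(Q\Pi w_i)_{t'}$ for $t'\ge t$. Because $Q\Pi+R$ is upper triangular, this equals $(Rw_i)_{t'}$. The strategies are therefore subgame perfect, and by Lemma 2 they form the unique equilibrium. At the empty history $w_i=0$, so $x_{-i}=Rx_i$. This proves the claim, and (3) now reads $H=I$.

Choose $a$ so that the equilibrium schedule is $b=\Pi v$. Then $\langle a,b\rangle=\frac12(A[b]+M[b])$. By Lemma 3 and Cauchy–Schwarz,

$$PoA_{\mathrm{CL}}\ge\frac{\langle a,b\rangle^2}{A[b]M[b]}\ge\frac{M[b]}{4A[b]}\ge\frac{|\Pi v|^2}{4(Z+nY)[v]} .$$

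Finally, write $Q=J^\top J$ with $J$ lower triangular, by Cholesky factorization with the indices reversed. The substitution $x_i\mapsto Jx_i$ is a bijection on the histories of each length. It gives an equivalent wear game with price impact $I$ and wear matrix $J^{-\top}CJ^{-1}\succeq\mu I$. ∎

### 4.2 Constructing the Reaction Matrix

The following picture guides the construction. We let $R$ and $Y$ act on each dyadic band of frequencies roughly as a complex number $\rho$ and a real number $y$. The hypotheses of Lemma 5 then hold, with some slack, if $y>0$ and $h(\rho,y)\ge0$, where

$$h(\rho,y)=|p(\rho)|^2-(\mu+3+2\operatorname{Re}\rho)\,y .$$

A band on which $h=0$ and $y=O(|\rho|^3)$ gives a ratio of order at least $|\rho|$.

From one band to the next, (2) forces $dy=-2\operatorname{Re}\big(\overline{p(\rho)}\,d\rho\big)$. Since $p$ is quadratic, this differential is not exact. Small loops of $\rho$ can therefore adjust $y$, which lets us reach large $|\rho|$ while keeping both inequalities.

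Three lemmas make this precise. Write $\langle\rho\rangle=1+|\rho|$.

**Lemma 6.** *There are constants $y_0,\delta,K>0$ with the following property. For every large $\Lambda$ there is a piecewise smooth curve $\rho:[0,\sigma_1]\to\mathbb C$, with $\rho(0)=0$ and $|\rho'|=\langle\rho\rangle$, such that the function*

$$y(\sigma)=y_0-2\operatorname{Re}\int_0^\sigma\overline{p(\rho)}\,d\rho$$

*and the curve satisfy:*

*(a) $\delta\langle\rho\rangle^3\le y\le2\langle\rho\rangle^3$ throughout;*

*(b) $h(\rho,y)\ge\delta\langle\rho\rangle^4$ wherever $|\rho|\le\Lambda$, and $h(\rho,y)\le-\delta\langle\rho\rangle^4$ at $\sigma_1$;*

*(c) $\sigma_1\le K\log\Lambda$, and $\int_0^\sigma\langle\rho(\sigma')\rangle^3d\sigma'\le K\langle\rho(\sigma)\rangle^3$ for all $\sigma$.*

The proof is in Appendix B. Next we spread the curve over frequencies, and switch it on and off slowly in time.

**Definition 2.** A *symbol* is a function $\varphi(u,z)=\sum_{m\in\mathbb Z}\varphi_m(u)z^m$ of $u\in\mathbb R$ and $|z|=1$, with real coefficients and finite norm

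$$\|\varphi\|=\sum_m(1+|m|)\big(\sup|\varphi_m|+\operatorname{Lip}\varphi_m\big).$$

We write $\varphi_+$ for the part of the series with $m\ge1$.

This norm is submultiplicative. Neither conjugation nor $\varphi\mapsto\varphi_+$ increases it.

**Lemma 7.** *For every large $\Lambda$ there is a symbol $r=r_+$ that vanishes for $|u|\ge1$, has $\|r\|\le\Lambda^{O(1)}$, and has the following property. The symbol*

$$\hat y=y_0-2\operatorname{Re}\Big[\big(\overline{p(r)}\,r\big)_+\Big]$$

*satisfies $\hat y\ge\delta/2$ and $h(r,\hat y)\ge0$ everywhere. At some point $(0,z^*)$,*

$$h(r,\hat y)=0,\qquad|r|\ge\Lambda/2,\qquad\hat y\le3\langle r\rangle^3 .$$

The proof is in Appendix C.

To pass to matrices, fix an integer $N\geq1$. Let $\operatorname{Op}(\varphi)$ be the $\mathbb Z\times\mathbb Z$ matrix whose $(t+m,t)$ entry is $\varphi_m(t/N)$. Then $\operatorname{low}(\operatorname{Op}(\varphi))=\operatorname{Op}(\varphi_+)$. For such matrices we use the norm

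$$\|X\|_*=\sum_m\sup_t|X_{t+m,t}| .$$

It is submultiplicative and dominates the operator norm. Neither transposition nor $\operatorname{low}$ increases it, and $\|\operatorname{Op}(\varphi)\|_*\le\|\varphi\|$.

**Lemma 8.** *Let $\varphi,\psi$ be symbols and let $L=\lceil\sqrt N\rceil$.*

*(a) $\|\operatorname{Op}(\varphi)\operatorname{Op}(\psi)-\operatorname{Op}(\varphi\psi)\|_*\le\|\varphi\|\|\psi\|/N$ and $\|\operatorname{Op}(\varphi)^\top-\operatorname{Op}(\bar\varphi)\|_*\le\|\varphi\|/N$.*

*(b) If $\varphi\ge0$, then $v^\top\operatorname{Op}(\varphi)v\ge-3\|\varphi\|/\sqrt N$ for every real unit vector $v$.*

*(c) Let $|z|=1$. Let $v_t=z^{-t}/\sqrt L$ for $0\le t<L$, and $v_t=0$ otherwise. Then $|\bar v^\top\operatorname{Op}(\varphi)v-\varphi(0,z)|\le3\|\varphi\|/\sqrt N$.*

The proof is in Appendix D.

*Proof of Theorem 4.* Let $N=\lfloor(T-1)/4\rfloor$ and $\Lambda=N^{2c}$, where $c>0$ is fixed below. Index the rounds by an interval $\mathcal T$ of $T$ integers that contains $-2N,\dots,2N$.

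Take $r$ from Lemma 7, and let $R$ be $\operatorname{Op}(r)$ with all rows beyond $2N$ set to zero. Only columns $|t|<N$ are nonzero, so $R$ is strictly lower triangular and supported on $\mathcal T\times\mathcal T$. The deleted entries lie on diagonals $m>N$, so $\|R-\operatorname{Op}(r)\|_*\le\|r\|/N$.

Form $\Pi$, $Y$ and $Z$ by (2). They are block diagonal with respect to $\mathcal T$ and its complement. Their $\mathcal T$-blocks are the matrices that (2) assigns to the $\mathcal T$-block of $R$. By Lemma 8(a), up to errors of norm $\Lambda^{O(1)}/N$,

$$Y\approx\operatorname{Op}(\hat y),\qquad Z-\mu Y\approx\operatorname{Op}\big(h(r,\hat y)+\hat y\big),\qquad\Pi^\top\Pi\approx\operatorname{Op}\big(|p(r)|^2\big).$$

All three symbols have norm $\Lambda^{O(1)}$. Fix $c$ so small that all errors of the form $\Lambda^{O(1)}/\sqrt N$ in this proof tend to zero as $T\to\infty$. The first two symbols are at least $\delta/2$. Lemma 8(b), applied after subtracting $\delta/2$, gives $Y\succ0$ and $Z\succeq\mu Y$ for large $T$.

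Let $v$ be the vector of Lemma 8(c) for $z=z^*$. It is supported in $\mathcal T$. With $r^*=r(0,z^*)$,

$$\bar v^\top(Z+nY)v=(\mu+1+n)\,\hat y(0,z^*)+o(1)=O(|r^*|^3),$$

$$|\Pi v|^2=|p(r^*)|^2+o(1)\ge\tfrac12|r^*|^4 .$$

The ratio of the second quantity to the first is at least a constant multiple of $\Lambda$. Both forms are real, symmetric and positive definite, so the real or the imaginary part of $v$ is a nonzero vector with at least the same ratio. By Lemma 5, $PoA_{\mathrm{CL}}$ is at least a constant multiple of $N^{2c}$. This exceeds $T^c$ for large $T$. ∎

## 5 Extension to Convex Operational Constraints

The model of Section 2.1 has constraints and no operating costs. We now transfer the lower bound to it.

**Theorem 9.** *For every $n\ge2$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $T$, there is an instance with $P(z)=z$, deterministic demand, $2T+2$ slots and a common compact convex set $\Omega$, in which:*

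1. *the closed-loop equilibrium is unique, even if the batteries may randomize;*
2. *its welfare is positive and at most $T^{-c}\,\mathrm{OPT}$;*
3. *the open-loop and merged regimes each have welfare at least $(1-\varepsilon)\,\mathrm{OPT}$.*

The constraint will require each battery to end with a loss-making maintenance cycle whose size is at least its wear.

*Proof.* **Step 1: the wear game.** Choose $\mu$ with $(n/\mu)^2<\varepsilon$, and take the game of Theorem 4. By the first-order conditions, the planner gives every battery the schedule $x^*=A^{-1}a$. The open-loop and merged regimes give it $x=(A+\nu I)^{-1}a$, with $\nu=1$ and $\nu=n$ respectively. Since $x^*-x=\nu(A+\nu I)^{-1}x^*$, the fraction of welfare they lose is

$$\frac{A[x^*-x]}{A[x^*]}\le\Big(\frac n\mu\Big)^2<\varepsilon .$$

**Step 2: the market.** Choose $K_1,\dots,K_T$ in this order. Make $K_t$ so large that the equilibrium action in round $t$ lies in $(-K_t,K_t)$ after every history that respects the earlier bounds. Also make the box $\mathcal X=\prod_t[-K_t,K_t]$ contain the three schedules of Step 1. Let $K_{T+1}=\max_{x\in\mathcal X}C[x]$.

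For $t\le T+1$, let $\psi_t$ equal $-1$ on slot $2t-1$, $+1$ on slot $2t$, and $0$ elsewhere. For $\eta,\kappa>0$, define

$$\Omega=\Big\{\kappa\Big(\sum_{t\le T}x_t\psi_t+\eta\,m\,\psi_{T+1}\Big):\ x\in\mathcal X,\ \tfrac12C[x]\le m\le K_{T+1}\Big\},$$

$$D=\tfrac12+\kappa\Big(\sum_{t\le T}a_t\psi_t-\eta^{-1}\psi_{T+1}\Big).$$

The set $\Omega$ is compact and convex, contains $0$, and consists of schedules with integral zero. Given $\eta$, take $\kappa$ so small that $D-S\in[0,1]$ on $\Omega^n$.

Write $\bar m=\sum_jm_j$. After division by $\kappa^2/(T+1)$,

$$\mathrm{REV}_i=\langle a-s,x_i\rangle-m_i-\eta^2m_i\bar m,\qquad\mathrm{WEL}=\langle a,s\rangle-\tfrac12|s|^2-\bar m-\tfrac12\eta^2\bar m^2 .$$

Actions in even slots are forced, and $m_i$ is the last choice of battery $i$. Its own revenue, the total revenue and the welfare are all strictly decreasing in $m_i$. Thus $m_i=\frac12C[x_i]$ in every regime and after every history. What remains is the wear game restricted to $\mathcal X$, with each objective perturbed by $\eta^2$ times a fixed polynomial.

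**Step 3: uniqueness.** We show by backward induction that, for small $\eta$, every subgame has a unique equilibrium. We also show that its actions are smooth in the history and $\eta$, on a neighborhood of the feasible histories and $\eta=0$. At $\eta=0$ they equal the actions of Lemma 2.

Assume this for the rounds after $t$. Substituting the later actions gives a one-shot game on $[-K_t,K_t]^n$ with smooth payoffs. At $\eta=0$, the Jacobian of its vector of marginal payoffs is the constant negative definite matrix (4) of Appendix A. By compactness, for small $\eta$ the symmetric part of this Jacobian is negative definite at all feasible histories and actions.

It follows that each payoff is strictly concave in the battery's own action. The best response to any mixed profile is then a single action, so no equilibrium randomizes. It also follows that there is at most one pure equilibrium. Indeed, adding the first-order inequalities of two distinct equilibria would contradict the strict monotonicity of the marginal payoffs, as in Rosen [14].

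For existence, the implicit function theorem and compactness give a zero of the marginal payoffs close to the actions of Lemma 2. This zero is smooth in the history and $\eta$, and it is interior by the choice of $K_t$. By concavity it is an equilibrium. This completes the induction.

**Step 4: welfare.** Let $\eta\to0$. By Step 3, the closed-loop profile converges to that of the wear game.

The other three regimes maximize, respectively, the welfare, the total revenue, and the concave potential $\mathrm{WEL}-\frac12\sum_i\int B_i^2$ of [10, Section 5.2]. After normalization, these functions converge uniformly on $\mathcal X^n$ to their wear-game counterparts. The counterparts are strictly concave and have their maximizers in $\mathcal X^n$, so the maximizers converge too.

Hence all four normalized welfare values converge to those of the wear game. Take $\eta$ small and halve the exponent of Theorem 4. ∎

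## 6 Discussion and Future Research Directions

The guarantee of [10] for competing batteries holds for every demand and every convex constraint, but it depends on what the batteries observe. With feedback, no bound depending on $n$ alone is possible, even when the equilibrium is unique. Little information is needed for this effect. In wear games with $Q=I$, the equilibrium uses only a battery's own past trades and past prices. For $n=2$, the same is true in Theorem 9, because prices reveal the rival's dispatch.

Three questions remain open. The first is the true growth rate for wear games, which lies between $T^c$ and $T$; we have not tried to optimize $c$. The second is whether a polynomial upper bound holds for all convex constraint sets, since Theorem 1 covers quadratic wear only. The third is whether a comparable loss can occur in a unique equilibrium under power, energy and ramp limits alone.

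## A Proof of Lemma 2

Assume the statement for all rounds after $t$. Summing the equilibrium actions over the batteries shows that the final aggregate $s$ is linear in $(a,s_{\le t})$. The final schedule $x_i$ is then linear in $(a,x_{i,\le t},s_{\le t})$.

Let $\xi_i$ be the action of battery $i$ in round $t$, and let $\xi_{-i}=\sum_{j\ne i}\xi_j$. The payoff $U_i$ is a quadratic form in $(a,x_{i,<t},s_{<t},\xi_i,\xi_{-i})$, the same for all $i$. Write the terms that involve only current actions as

$$-\tfrac12\alpha\xi_i^2-\beta\xi_i\xi_{-i}+\tfrac12\gamma\xi_{-i}^2 .$$

When $a=0$ and the history is zero, this is the entire payoff. In that case a battery with $\xi_i=0$ can secure zero by staying idle, so $\gamma\ge0$. Also,

$$\sum_iU_i=-Q[s]-\tfrac12\sum_iC[x_i]\le0,$$

with strict inequality if $\sum_i\xi_i\ne0$. The profiles $(1,\dots,1)$ and $(1,-1,0,\dots,0)$ give

$$\alpha+2k\beta>k^2\gamma\ge0,\qquad\alpha-2\beta\ge\gamma\ge0 .$$

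Adding $k$ times the second inequality to the first gives $\alpha>0$. It follows that $\alpha-\beta>0$ and $\alpha+k\beta>0$. Hence the Jacobian of the marginal payoffs,

$$-(\alpha-\beta)I-\beta\mathbf 1\mathbf 1^\top, \tag{4}$$

is negative definite.

For any $a$ and any history, the equilibria of round $t$ are the solutions of the first-order conditions

$$(\alpha-\beta)\xi_i+\beta\sum_j\xi_j=f(a,x_{i,<t},s_{<t}),\qquad i=1,\dots,n,$$

where $f$ is linear. Summing over $i$ determines $\sum_j\xi_j$ as a linear function of $(a,s_{<t})$. Each $\xi_i$ is then determined and has the required form. The last claim of the lemma holds with $\alpha_t=\alpha$. ∎

## B Proof of Lemma 6

We use the following consequence of the definition of $h$. If $|y|\le2\langle\rho\rangle^3$ and $0<\xi\le1$, then

$$|\tilde\rho-\rho|\le\xi\langle\rho\rangle,\quad|\tilde y-y|\le\xi\langle\rho\rangle^3\quad\Longrightarrow\quad h(\tilde\rho,\tilde y)=h(\rho,y)+O(\xi)\langle\rho\rangle^4 . \tag{5}$$

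**Step 1: a guide path.** Let $y_0=1/(8(\mu+3))$. We define a path of points $g\in\mathbb C$, each with a target value for $y$.

- The first leg is $g=\mathrm it$ for $0\le t\le2\Lambda$, with target $y_0\langle g\rangle^3$.
- The second leg is $g=2\Lambda(t+\mathrm i)$ for $0\le t\le1$, with target $(y_0+(1-y_0)t)\langle g\rangle^3$.

On the first leg, $|p(g)|^2=(1+t^2)(k^2+t^2)\ge\langle g\rangle^4/4$. So $h\ge\langle g\rangle^4/8$ at the target value. At the end of the second leg, $h/\langle g\rangle^4\to1-\sqrt2<0$ as $\Lambda\to\infty$.

Fix a small $\xi>0$. Mark points on the guide, starting from $0$. After a mark $g$, place the next one at arc length $\xi\langle g\rangle$, or at the endpoint if that comes first. The weight $\langle g\rangle$ is nondecreasing along the guide. Each dyadic range of this weight contains $O(1/\xi)$ marks.

**Step 2: following the guide.** Suppose the curve has reached a mark with $y$ equal to its target, as it has at the start. Follow the guide to the next mark $g$. Since $p(\rho)=O(\langle\rho\rangle^2)$, both $y$ and the target change by $O(\xi)\langle g\rangle^3$.

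We remove the discrepancy with loops. Consider the circle through $g$ with center $g+\mathrm i\theta$ and radius $\theta\le\xi\langle g\rangle$. Expanding $p$ about the center gives

$$\oint\overline{p(\rho)}\,d\rho=\pm2\pi\mathrm i\,\theta^2\,\overline{p'(g+\mathrm i\theta)},$$

where the sign is the orientation. As $p'(\rho)=k-1-2\rho$, one loop changes $y$ by $\pm8\pi\theta^2(\operatorname{Im}g+\theta)$.

Because $\operatorname{Im}g\ge0$, one loop can produce any change of size at most $8\pi\xi^3\langle g\rangle^3$. So $O(\xi^{-2})$ loops with a common orientation remove the discrepancy exactly. Within one loop, $y$ moves by $O(\xi)\langle g\rangle^3$.

**Step 3: the estimates.** Throughout the stage just described, $\rho$ is within $O(\xi)\langle g\rangle$ of $g$, and $y$ is within $O(\xi)\langle g\rangle^3$ of the target at $g$. These constants do not depend on $\xi$ or $\Lambda$. For small $\xi$, the condition $|\rho|\le\Lambda$ forces $g$ to lie on the first leg. Parts (a) and (b) now follow from Step 1 and (5), once $\xi$ is a small enough constant.

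Parametrize the curve so that $|\rho'|=\langle\rho\rangle$. Each stage then takes time $O(1/\xi)$. There are $O(\log\Lambda)$ dyadic ranges, each with $O(1/\xi)$ stages, which bounds $\sigma_1$. Summing a geometric series over the ranges visited so far bounds the integral in (c). ∎

## C Proof of Lemma 7

Take the curve of Lemma 6 and a small constant $\omega_0$. Let $\ell=\lceil\sigma_1/\omega_0\rceil$ and $\omega=\sigma_1/\ell$. Put $\rho_j=\rho(j\omega)$, $y_j=y(j\omega)$ and $d_j=\rho_j-\rho_{j-1}$. Until $\omega_0$ is fixed, implicit constants do not depend on it. Since $|\rho'|=\langle\rho\rangle$,

$$\langle\rho_j\rangle\le e^{\omega|j-m|}\langle\rho_m\rangle,\qquad d_j=O(\omega)\langle\rho_j\rangle . \tag{6}$$

**Step 1: dyadic filters.** For $1\le j\le\ell$ and $\nu\in[0,\ell]$, let

$$\lambda_j=1-2^{-j},\qquad f_j(z)=\frac{2^{-j}z}{1-\lambda_jz},\qquad\chi_j(\nu)=\min\{1,\max\{0,\nu-j+1\}\}.$$

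For a complex sequence $\mathbf c=(c_j)$, define

$$F_\nu\mathbf c(z)=\sum_j\chi_j(\nu)\big(c_jf_j(-\mathrm iz)+\bar c_jf_j(\mathrm iz)\big).$$

This function is analytic near the closed unit disc, vanishes at $0$, and has real Taylor coefficients. By conjugation symmetry, it suffices to consider $|z|\le1$ with $\operatorname{Im}z\ge0$. For such $z$, let $m=m(\nu,z)$ be the largest integer in $[0,\nu]$ with $|z-\mathrm i|\le2^{1-m}$.

For $|\zeta|\le1$ we have

$$|1-\lambda_j\zeta|\ge\max\{2^{-j},\,|1-\zeta|/2\},\qquad1-f_j(\zeta)=\frac{1-\zeta}{1-\lambda_j\zeta}.$$

These give four estimates.

- If $j\le m$, then $\chi_j=1$ and $|1-f_j(-\mathrm iz)|\le2^{1+j-m}$.
- If $j=m+1$, then $|f_j(-\mathrm iz)|\le1$.
- If $j\ge m+2$ and $\chi_j\ne0$, then $\nu>m+1$. Maximality of $m$ gives $|z-\mathrm i|>2^{-m}$, so $|f_j(-\mathrm iz)|\le2^{1+m-j}$.
- For all $j$, we have $|f_j(\mathrm iz)|\le2^{1-j}$, because $|1-\mathrm iz|\ge1$.

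Suppose $c_j=O(\omega)\langle\rho_j\rangle^q$ with $q\in\{1,3\}$, and $e^{3\omega}\le3/2$. By (6), the errors sum geometrically, and

$$F_\nu\mathbf c(z)=\sum_{j\le m}c_j+O(\omega)\langle\rho_m\rangle^q . \tag{7}$$

In particular, $r_\nu=F_\nu\mathbf d$ satisfies

$$r_\nu(z)=\rho_m+O(\omega)\langle\rho_m\rangle . \tag{8}$$

**Step 2: computing $\hat y$.** Let $g$ be analytic near the closed disc. The Taylor coefficients of $f_j$ form a geometric sequence. Comparing coefficients on the unit circle therefore gives

$$\big(\bar g\,f_j(\mp\mathrm iz)\big)_+=\overline{g(\pm\mathrm i\lambda_j)}\,f_j(\mp\mathrm iz).$$

Apply this with $g=p(r_\nu)$, which has real coefficients. We obtain

$$\big(\overline{p(r_\nu)}\,r_\nu\big)_+=F_\nu\mathbf c,\qquad c_j=\overline{p(r_\nu(\mathrm i\lambda_j))}\,d_j ,$$

where we may set $c_j=0$ whenever $\chi_j(\nu)=0$.

If $\chi_j(\nu)>0$, then $m(\nu,\mathrm i\lambda_j)\in\{j-1,j,j+1\}$. By (6) and (8), $r_\nu(\mathrm i\lambda_j)=\rho_j+O(\omega)\langle\rho_j\rangle$. Therefore

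$$c_j=\int_{(j-1)\omega}^{j\omega}\overline{p(\rho)}\,d\rho+O(\omega^2)\langle\rho_j\rangle^3=O(\omega)\langle\rho_j\rangle^3 .$$

Lemma 6(c) gives $\omega\sum_{j\le m}\langle\rho_j\rangle^3=O(\langle\rho_m\rangle^3)$. By (7), the function $\hat y_\nu=y_0-2\operatorname{Re}F_\nu\mathbf c$ satisfies

$$\hat y_\nu(z)=y_m+O(\omega)\langle\rho_m\rangle^3 . \tag{9}$$

**Step 3: stopping at $h=0$.** Fix $\omega_0$ small enough. By (5), (8), (9) and Lemma 6, the following hold on the upper half of the unit circle.

- For all $\nu$, we have $\delta/2\le\hat y_\nu\le3\langle r_\nu\rangle^3$.
- If $|\rho_m|\le\Lambda$, then $h(r_\nu,\hat y_\nu)>0$. Otherwise $|r_\nu|\ge\Lambda/2$.
- At $\nu=\ell$ and $z=\mathrm i$, we have $h(r_\nu,\hat y_\nu)<0$.

The quantities $\hat y_\nu$, $|r_\nu|$ and $h(r_\nu,\hat y_\nu)$ are unchanged by $z\mapsto\bar z$.

The function $\nu\mapsto\min_{|z|=1}h(r_\nu,\hat y_\nu)$ is continuous, positive at $0$ and negative at $\ell$. Let $\nu^*$ be its first zero, attained at $z^*$. Then $|r_{\nu^*}(z^*)|\ge\Lambda/2$. Define

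$$r(u,z)=r_{\nu(u)}(z),\qquad\nu(u)=\nu^*\max\{0,1-|u|\}.$$

All the required pointwise properties follow. Finally, $\ell=O(\log\Lambda)$ and $|d_j|=O(e^{\sigma_1})$, so

$$\|r\|\le\sum_{j\le\ell}2|d_j|\,(1+2^j)(1+\ell)\le\Lambda^{O(1)}.\qquad∎$$

## D Proof of Lemma 8

(a) The $(t+m,t)$ entry of $\operatorname{Op}(\varphi)\operatorname{Op}(\psi)$ is $\sum_l\varphi_{m-l}((t+l)/N)\,\psi_l(t/N)$. Replacing $(t+l)/N$ by $t/N$ gives the entry of $\operatorname{Op}(\varphi\psi)$. The error is at most

$$\frac1N\sum_l\operatorname{Lip}(\varphi_{m-l})\,|l|\,\sup|\psi_l|,$$

and summing over $m$ proves the first bound. The $(t+m,t)$ entries of $\operatorname{Op}(\varphi)^\top$ and $\operatorname{Op}(\bar\varphi)$ are $\varphi_{-m}((t+m)/N)$ and $\varphi_{-m}(t/N)$. This proves the second.

(b) There are $L$ partitions of $\mathbb Z$ into consecutive blocks of length $L$. For each, delete the entries of $\operatorname{Op}(\varphi)$ outside the diagonal blocks. The average of the resulting matrices is $\operatorname{Op}(\varphi)$ with its $m$-th diagonal multiplied by $\max\{0,1-|m|/L\}$. It is within $\|\varphi\|/L$ of $\operatorname{Op}(\varphi)$.

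Freezing $u$ inside each block changes the block by at most $L\|\varphi\|/N$. The frozen block is a Toeplitz matrix with a nonnegative symbol, so it is positive semidefinite. The claim follows from $1/L+L/N\le3/\sqrt N$.

(c) Freezing $u=0$ on the support of $v$ costs at most $L\|\varphi\|/N$. The quadratic form then equals

$$\sum_m\max\{0,1-|m|/L\}\,\varphi_m(0)z^m,$$

which is within $\|\varphi\|/L$ of $\varphi(0,z)$. ∎
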